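# On the randomness needed to estimate the resemblance and containment of documents

Claude

*Autonomous unpublished manuscript*

## Abstract

Broder showed that a uniformly random permutation of a universe of $N$ shingles gives an unbiased estimate of the resemblance $r$ of two documents from samples of a fixed size $s$. Short explicit substitutes for the permutation introduce a bias, and for polynomially small bias the best published ones use $O(\log N\log\log N)$ random bits.

For every $s\le N$ we give explicit sketches of $O(s\log N)$ bits that estimate $r$ with mean squared error at most $r(1-r)/s$. The estimate can be made exactly unbiased with $O(\log N)$ random bits in expectation, or given bias at most $\delta$ with $O(\log(N/\delta))$ random bits in the worst case. The same sketches estimate containment without bias. The estimates may fall outside $[0,1]$, and they do not come from a min-wise independent family.

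Both bounds on the randomness are optimal up to constant factors when $100\le s\le N^{0.99}$ and $\delta\ge N^{-O(1)}$. By contrast, for $s\le N/2$ Broder's own estimate needs at least $N-1$ random bits to be exactly unbiased on all sets.

## 1 Introduction

A large collection of documents can be searched for near duplicates by comparing short sketches. Broder [5] represents each document as a set of *shingles* from a universe $\Omega$ of size $N$, and keeps its first $s$ elements under a random permutation of $\Omega$. His Theorem 1 says that these samples give an unbiased estimate of the resemblance $r=|A\cap B|/|A\cup B|$. The variance is at most $r(1-r)/s$. The same theorem estimates the containment $c=|A\cap B|/|A|$ from a second sample, which grows with the document.

Everyone who computes a sketch must know the same random choices, which we call the *key*. A uniform permutation takes about $N\log N$ bits, far more than any sketch. We ask how short the key can be if the sketch is to keep its fixed size and the estimate its mean and variance.

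Most earlier work replaces the permutation by a min-wise independent one. Broder, Charikar, Frieze and Mitzenmacher [6] proved that exact families are exponentially large. They also proved that families with relative error $\delta$ and keys of $O(\log(N/\delta))$ bits exist, but their proof is not constructive. Indyk [13] gave explicit keys of $O(\log(1/\delta)\log(N/\delta))$ bits. The reduction of Saks, Srinivasan, Zhou and Zuckerman [16], applied to the generator of Gopalan and Yehudayoff [10], gives $O(\log(N/\delta)\log\log(N/\delta))$ bits. Chen, Huang and Li [8] reached $O(\log N)$ bits with error $2^{-O(\log N/\log\log N)}$.

For the first $s$ elements jointly, Chen, Huang, Li and Wang [9] obtain $O((s+\log(1/\delta))\log(N/\delta))$ bits. Thorup [18] showed that pairwise independence already gives Broder's estimate an expected error of $O(\sqrt{r/s})$, which does not make the bias small for a fixed $s$.

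We change the sketch and the estimate. Keeping $O(s)$ words per document and mean squared error at most $r(1-r)/s$, we obtain bias $\delta$ from an explicit key of $O(\log(N/\delta))$ bits. This removes the $\log\log$ factor from the best published bound for estimating resemblance. The expected length of the key is $O(\log N)$ for every $\delta$, including $\delta=0$.

There is a price. Our estimates can leave $[0,1]$, the constants are large, and the sketch of a union cannot in general be formed from the sketches of its parts. We do not construct min-wise independent families with optimal keys.

The construction has two parts. A sample estimates $|A\cap B|$ and gives a first, biased, value for $r$. One further short number, stored in two versions, then cancels the bias. Section 2 fixes the model and Section 3 explains how the parts combine. Section 4 constructs them and proves the lower bounds.

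The correction starts from known ideas: a power series for resemblance used by Tripp et al. [19], the sampling of one term of a series as in Kar and Karnick [14], and the signed sums of Alon, Matias and Szegedy [2]. Together these readily give an unbiased estimate of bounded variance with a short expected key. Cutting that estimate off at bias $\delta$, however, costs order $\log N\log(1/\delta)$ bits.

Our main step replaces the independent factors in each term by a signed combination of expander walks. Signed telescoping sums were brought to derandomization by Braverman, Cohen and Garg [4] (see also [12]), and ours has the form of Smolyak's rule [17]. Large weights do little harm when all keys are enumerated. Here one key is drawn and the factors have no constant bound, so the weights must be small enough for the variance to converge.

## 2 Definitions as sketching problems

We identify a document with its set of shingles, and allow it to be any nonempty subset of $\Omega$. For two documents $A$ and $B$ put

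$$i=|A\cap B|,\qquad d=|A\triangle B|,\qquad u=|A\cup B|=i+d,\qquad n=|A|+|B|=u+i .$$

Thus $r=i/u$ and $c=i/|A|$. Logarithms are in base 2.

A *scheme* first reads fair random bits, without seeing any document, and stops with probability 1. The string it has read is the key. There are at most $2^H$ keys of length at most $H$, since each has probability at least $2^{-H}$.

The *sketch* of a document is a function of that document and the key. An *estimate* is a function of the key and an ordered pair of sketches. Bounds on sketch size hold for every key and every document. Expectations are over the key.

In the constructions we take $N=2^\ell$ and identify $\Omega$ both with $\{0,\dots,N-1\}$ and with the field of $N$ elements. A random polynomial of degree less than $j$ is a $j$-wise independent function $\Omega\to\Omega$ with uniform values, and costs $j\ell$ bits. An *operation* is a field operation, or an arithmetic operation or shift on $O(\ell)$-bit integers. A document is presented as a list of distinct shingles.

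Let $\omega\in\Omega^4$ list the coefficients of a polynomial of degree at most 3. The last bit of its value at $x$ defines a sign $\sigma_\omega(x)\in\{-1,1\}$. Put

$$X_D(\omega)=\sum_{x\in D}\sigma_\omega(x).$$

For uniform $\omega$ the signs are 4-wise independent. Expanding the products, as in [2], gives

$$\mathbf E X_AX_B=i,\qquad \mathbf E X_D^4\le3|D|^2,\qquad \mathbf E(X_A-X_B)^2=d,\qquad \mathbf{Var}\big[(X_A-X_B)^2\big]\le2d^2. \tag{1}$$

## 3 Estimating the resemblance and the containment with a short key

**Theorem 1** *There is an absolute constant $C$ with the following property. For all $N\ge2$, $1\le s\le N$ and $0\le\delta\le1/2$ there is an explicit scheme, with sketches of at most $Cs\log N$ bits and real-valued estimates $\hat r$ and $\hat c$, such that for all documents $A$ and $B$:*

- *The resemblance estimate satisfies*
$$|\mathbf E\hat r-r|\le\delta\,r(1-r),\qquad \mathbf E(\hat r-r)^2\le\frac{r(1-r)}s .$$

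- *The containment estimate satisfies*
$$\mathbf E\hat c=c,\qquad \mathbf{Var}\,\hat c\le\frac cs\cdot\frac{|A\triangle B|}{|A|}.$$

- *For each integer $t\ge1$, the key is longer than $Ct\log N$ with probability at most $(7/8)^t$. Its expected length is therefore $O(\log N)$. If $\delta>0$, it is never longer than $C\log(N/\delta)$.*

- *After the key is preprocessed in time polynomial in its length, sketching $D$ takes $O(|D|+s)$ expected operations and estimating takes $O(s)$. If $\delta>0$, the worst-case costs are larger by at most a factor polynomial in $\log(N/\delta)$.*

The proof uses two lemmas, which are proved in Sections 4.1–4.3.

**Lemma 1** *Let $k\le N$ be a power of two. There is a scheme with keys of $O(\ell)$ bits and sketches of $O(k\ell)$ bits whose estimate $I$ satisfies*

$$\mathbf EI=i,\qquad \mathbf{Var}\,I\le365\,id/k .$$

*Sketching takes $O(|D|+k)$ operations and estimating takes $O(k)$.*

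**Lemma 2** *Let $L\ge\ell$ be an integer, or let $L=\infty$. There is a scheme with sketches of $O(\ell)$ bits whose estimate $V$ satisfies*

$$|\mathbf E[uV]-1|\le51\cdot2^{-L},\qquad \mathbf E[(uV)^2]\le2240 .$$

*The key determines an integer $T$ with $0\le T\le L+1$ and $\mathbf{Pr}(T\ge t)\le(7/8)^t$, and has length $O(\min\{(T+1)\ell,L\})$. After preprocessing in time polynomial in this length, sketching takes $|D|(T+2)^{O(1)}$ operations and estimating takes $(T+2)^{O(1)}$.*

**Proof of Theorem 1:** Let $k$ be the least power of two that is at least $365\cdot10^5s$. Enlarge $\Omega$ by at most a constant factor so that $N=2^\ell\ge k$. Put $L=\ell+7+\lceil\log(1/\delta)\rceil$, with $L=\infty$ if $\delta=0$.

The sketch of $D$ consists of $|D|$, two sketches from Lemma 1 and one from Lemma 2, made with independent keys. Call the three estimates $I_1$, $I_2$ and $V$. The claims about size, key and time follow from the lemmas. So does the claim about containment, with $\hat c=I_1/|A|$.

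Let $y$ be the point of $[0,n/2]$ nearest to $I_1$, and define

$$R=\frac y{n-y},\qquad F=(1+R)I_2-Rn,\qquad \hat r=R+FV .$$

Write $\tau=\mathbf{Var}(I_1)/u^2$, so that $\tau\le365\,r(1-r)/k$. The function $y/(n-y)$ maps $[0,n/2]$ onto $[0,1]$, sends $i$ to $r$, and has derivative at most $4/n\le4/u$. Hence

$$\mathbf E(R-r)^2\le16\tau .$$

Given $R$, the mean of $F$ is $(1+R)i-Rn=u(r-R)$, and its variance is at most $4u^2\tau$. Thus $\mathbf E(F/u)^2\le20\tau$. Since $V$ is independent of $(R,F)$,

$$\mathbf E(\hat r-r)^2\le2\cdot16\tau+2\cdot20\tau\cdot2240\le10^5\tau, \tag{2}$$

$$\mathbf E\hat r-r=(r-\mathbf ER)\,(\mathbf E[uV]-1). \tag{3}$$

By the choice of $k$, the right side of (2) is at most $r(1-r)/s$.

If $r$ is 0 or 1, then $\tau=0$, so $R=r$ and (3) vanishes. Otherwise $r(1-r)\ge1/(2N)$, while (3) is at most $51\cdot2^{-L}\le\delta/(2N)$ in absolute value. $\Box$

Notice that $V$ needs only a bounded second moment, because it multiplies a residual that is already small. This is why one copy of Lemma 2 serves for every $s$.

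The containment estimate is always defined, whereas the ratio in [5] is $0/0$ when the sample of $A$ is empty. Its variance bound is still large when $B$ is much larger than $A$.

## 4 Implementation issues

### 4.1 Choosing a sample

**Proof of Lemma 1:** We begin with $k=1$, and here we allow empty sets. The sketch records $|D|$, and the estimate is 0 if either set is empty. For nonempty sets we form two unbiased estimates of $i$ and choose between them. The three steps use independent randomness.

*An estimate for similar sets.* Store $X_D(\omega)$ and put

$$I'=\tfrac12\big(n-(X_A-X_B)^2\big).$$

By (1), $\mathbf EI'=i$ and $\mathbf{Var}\,I'\le d^2/2$.

*An estimate for dissimilar sets.* For an integer $z\ge1$, let $z^*<2z$ be the least power of two that is at least $z$. Take a 3-wise independent function $h'$ and independent uniform $\theta,\theta'\in\Omega$. Consider the modular sample of [5],

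$$Q(D)=\{x\in D: h'(x)\equiv0 \bmod |D|^*\},\qquad z_D=|Q(D)|,$$

and number its elements from 0 in increasing order. If $z_D>0$, the *left representative* of $D$ is the element numbered $\theta\bmod z_D^*$, when there is one. The *right representative* is defined in the same way from $\theta'$. Store $z_D$ and the representatives.

Put $P=\max(|A|^*,|B|^*)<2u$. Let $I''=Pz_A^*z_B^*$ if the left representative of $A$ and the right representative of $B$ exist and are equal. Otherwise let $I''=0$.

An element $x\in A\cap B$ lies in both samples exactly when $P$ divides $h'(x)$. Call this event $\mathcal E_x$; it has probability $1/P$. Given any $h'$ for which $\mathcal E_x$ holds, both representatives equal $x$ with probability $1/(z_A^*z_B^*)$. Hence $\mathbf EI''=i$.

Given $\mathcal E_x$, the variable $z_A-1$ is a sum of pairwise independent indicators of total mean at most 1. So $\mathbf E[z_A^2\mid\mathcal E_x]\le5$, and likewise for $B$. By Cauchy–Schwarz,

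$$\mathbf E(I'')^2=P\sum_{x\in A\cap B}\mathbf E[z_A^*z_B^*\mid\mathcal E_x]\le20Pi\le40ui .$$

*The choice.* Take a 5-wise independent function $h$. Store the element of $D$ with the least value of $h$, breaking ties by the order of $\Omega$. Put $I=I'$ if $A$ and $B$ store the same element, and $I=I''$ otherwise. The first case occurs exactly when the least element of $A\cup B$ under $h$ lies in $A\cap B$.

We claim that each $x\in A\cup B$ is least with probability at most $9/u$. This is a weak form of Indyk's theorem [13], and we include the argument. Assume $u\ge2$ and condition on $h(x)=v$. The number of other elements with value below $v$ is a sum of 4-wise independent indicators. Its mean is $M=(u-1)v/N$ and its fourth central moment is at most $M+3M^2$. It therefore vanishes with probability at most $\min(1,4/M^2)$. Averaging over $v$ gives at most

$$\frac1N+\int_0^\infty\min\Big(1,\frac4{(u-1)^2y^2}\Big)\,dy=\frac1N+\frac4{u-1}\le\frac9u .$$

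For every fixed $h$ the estimate $I$ has mean $i$. Consequently

$$\mathbf{Var}\,I\le\frac{9i}u\cdot\frac{d^2}2+\frac{9d}u\cdot40ui\le365\,id .$$

*General $k$.* Split $\Omega$ into $k$ buckets by a pairwise independent function taken modulo $k$. The key used above is a vector of a fixed number of field elements. Choose two such vectors $\kappa,\kappa'$ independently, and use the key $\kappa+j\kappa'$ in bucket $j$. These keys are uniform and pairwise independent. Let $I$ be the sum of the estimates from the buckets.

Suppose bucket $j$ receives $i_j$ elements of $A\cap B$ and $d_j$ elements of $A\triangle B$. Given the buckets, $I$ has mean $i$ and variance at most $365\sum_ji_jd_j$. Two distinct elements share a bucket with probability $1/k$, so $\mathbf E\sum_ji_jd_j=id/k$.

Each bucket stores $O(\ell)$ bits. Each shingle is hashed a constant number of times, and the representatives are found by linear-time selection. $\Box$

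### 4.2 Computing the powers

Put $\mu=i/n\le1/2$. Then

$$\frac nu=\frac1{1-\mu}=\sum_{t\ge0}\mu^t. \tag{4}$$

To reach bias $O(2^{-L})$ we need the terms with $t\le L$, and we can afford only $O(L)$ bits for any one of them.

**Lemma 3** *Let $L$ be as in Lemma 2, and let $0\le t\le L$ be an integer. A key of $O(\min\{t\ell,L\})$ bits determines an integer $\gamma$ and, for each document $D$, an integer $Y_D$ with $|Y_D|\le|D|^t$, such that $Z=\gamma Y_AY_B/n^t$ satisfies*

$$|\mathbf EZ-\mu^t|\le2^{-L}(2/3)^t,\qquad \mathbf EZ^2\le2\,(0.84)^t .$$

**Proof:** Let $g=X_AX_B/n$. By (1) and Cauchy–Schwarz,

$$\mathbf Eg=\mu,\qquad \mathbf Eg^2\le3|A||B|/n^2\le3/4 .$$

If $t\ell\le L$, it suffices to take $\gamma=1$ and $Y_D=\prod_{j=1}^tX_D(\omega_j)$ with independent $\omega_j$. From now on assume $t\ell>L$.

*Truncation.* For an integer $p\ge6$, let $X_D^{(p)}$ equal $X_D$ if $X_D^2\le2^p|D|$, and 0 otherwise. This depends on $D$ and $\omega$ alone. Put $g_p=X_A^{(p)}X_B^{(p)}/n$, so that $|g_p|\le|g|$ and $|g_p|\le2^{p-1}$.

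By (1) and Markov's inequality, $\mathbf{Pr}(g_p\ne g)\le6\cdot4^{-p}$. Cauchy–Schwarz then gives

$$|\mathbf Eg_p-\mu|\le\sqrt{4.5}\cdot2^{-p}. \tag{5}$$

*Walks.* We use the Margulis–Gabber–Galil expanders [11, Theorem 8.2]. For every $M$ there is an explicit 8-regular undirected multigraph on $\mathbf Z_M\times\mathbf Z_M$ whose nontrivial eigenvalues have absolute value at most $5\sqrt2$. Take $M=N^2$ and identify the vertices with $\Omega^4$.

Give functions on $\Omega^4$ the inner product of the uniform distribution. Let $W$ be the transition operator of the graph and $J$ the projection onto constants. Since $(5\sqrt2/8)^6<1/2$, the operator $W_p=W^{18p}$ satisfies $\|W_p-J\|\le8^{-p}$.

Write $[f]$ for the operator of multiplication by $f$. We have $J[f]J=(\mathbf Ef)J$, and hence

$$\|W_p[f]W_p-(\mathbf Ef)J\|\le2\cdot8^{-p}\max|f| .$$

Put $U_p=W_p[g_p]W_p$ and $S_p=W_p[g_p^2]W_p$. Together with (5), the last inequality yields

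$$\|U_p-\mu J\|\le3\cdot2^{-p},\qquad \|S_p\|\le\tfrac34+2^{-p-1}\le0.76 . \tag{6}$$

Given precisions $p_1,\dots,p_t$, start a random walk at a uniform vertex. For $j=1,\dots,t$ take $18p_j$ steps, call the current vertex $\omega_j$, and take $18p_j$ more steps. This uses $4\ell+108\sum_jp_j$ bits. With $Y_D=\prod_jX_D^{(p_j)}(\omega_j)$ we get

$$\mathbf E\,\frac{Y_AY_B}{n^t}=\langle1,U_{p_1}\cdots U_{p_t}1\rangle,\qquad \mathbf E\Big(\frac{Y_AY_B}{n^t}\Big)^2=\langle1,S_{p_1}\cdots S_{p_t}1\rangle\le(0.76)^t. \tag{7}$$

*Cancelling the errors.* A walk of affordable length has average precision only $O(L/t)$, so we combine several of them. Set

$$K=\lfloor t/200\rfloor,\qquad q=\lceil400L/t\rceil\ge400,$$

$$\Delta_0=U_q,\qquad \Delta_a=U_{(a+1)q}-U_{aq}\quad(a\ge1).$$

By (6), $\sum_{a\ge0}\Delta_a=\mu J$. Moreover $\|\Delta_0\|\le\frac12+3\cdot2^{-q}$, and $\|\Delta_a\|\le6\cdot2^{-aq}$ for $a\ge1$. In particular

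$$\sum_{a\ge0}2^{aq/2}\|\Delta_a\|\le2/3 .$$

We therefore have an absolutely convergent expansion

$$\mu^t=\langle1,(\mu J)^t1\rangle=\sum_{a_1,\dots,a_t\ge0}\langle1,\Delta_{a_1}\cdots\Delta_{a_t}1\rangle .$$

Keep the terms with $\sum_ja_j\le K$. Since $q(K+1)\ge2L$, the other terms have total absolute value at most

$$2^{-q(K+1)/2}\Big(\sum_{a\ge0}2^{aq/2}\|\Delta_a\|\Big)^t\le2^{-L}(2/3)^t. \tag{8}$$

Now multiply out the differences in the terms kept. The resulting products are indexed by

$$\mathcal B=\Big\{v\in\mathbf Z^t:\sum_j|v_j|\le K\Big\}.$$

A coordinate $v_j\ge0$ stands for the factor $U_{p_j}$ with $p_j=(v_j+1)q$. A coordinate $v_j<0$ stands for $-U_{p_j}$ with $p_j=|v_j|q$. Every $v\in\mathcal B$ describes a short walk, because

$$\sum_jp_j\le(t+K)q\le802L .$$

There are also few of them:

$$|\mathcal B|\le100^K\sum_{v\in\mathbf Z^t}100^{-\sum_j|v_j|}\le\Big(100^{1/200}\cdot\frac{101}{99}\Big)^t\le(1.05)^t .$$

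*Drawing one walk.* Choose a uniform integer from $\{1,\dots,|\mathcal B|^*\}$, where $^*$ again rounds up to a power of two. If it exceeds $|\mathcal B|$, put $\gamma=Y_D=0$. Otherwise it names a vector $v\in\mathcal B$, which can be found in time polynomial in $t$ from a table counting such vectors by dimension and norm. Run the walk described by $v$ and put

$$\gamma=(-1)^{|\{j:\,v_j<0\}|}\,|\mathcal B|^* .$$

In all, $O(L)$ bits are used. By (7), $\mathbf EZ$ is exactly the sum of the terms kept, so (8) bounds the bias. Finally,

$$\mathbf EZ^2\le|\mathcal B|^*\,|\mathcal B|\,(0.76)^t\le2\,(1.05^2\cdot0.76)^t\le2\,(0.84)^t.\qquad\Box$$

### 4.3 Evaluating the reciprocal

**Proof of Lemma 2:** The integer $Y_D$ can have about $t\ell$ bits, so we first round it to fit in a sketch of fixed size. Fix $t\le L$ and put

$$K=\lfloor t/200\rfloor,\qquad \Lambda=2^{K+1},\qquad \nu=K+1+\min\{t\ell,L\}.$$

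Let $\theta$ be uniform in $\{0,\dots,2^\nu-1\}$. For an integer $Y$ with $0<|Y|\le N^t$, let $\rho<\Lambda|Y|$ be the least power of $\Lambda$ that is at least $|Y|$. Define

$$\tilde Y=\begin{cases}\mathrm{sign}(Y)\,\rho,&\text{if }\theta<\lfloor2^\nu|Y|/\rho\rfloor,\\0,&\text{otherwise.}\end{cases}$$

Zero is rounded to zero. Since $\log_\Lambda\rho\le200\ell+1$, the value $\tilde Y$ can be stored in $\log\ell+O(1)$ bits, however large $t$ is.

If $t\ell\le L$, then $\rho$ divides $2^\nu$ and $\mathbf E\tilde Y=Y$. Otherwise the floor changes the mean by at most $\rho2^{-\nu}\le2^{-L}|Y|$. In both cases

$$\mathbf E\tilde Y=(1-\varepsilon)Y\ \text{ with }0\le\varepsilon\le2^{-L},\qquad \mathbf E\tilde Y^2\le\Lambda Y^2 .$$

The sketch of $D$ holds $|D|$ and two roundings $\tilde Y_D,\tilde Y'_D$ of $Y_D$, made with independent $\theta,\theta'$ from the key. Put $\tilde Z_t=\gamma\tilde Y_A\tilde Y'_B/n^t$. Rounding changes the mean by at most $2\cdot2^{-L}\mathbf E|Z|$. It multiplies the second moment by at most $\Lambda^2\le4\cdot2^{t/100}$. Lemma 3 thus gives

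$$|\mathbf E\tilde Z_t-\mu^t|\le4\cdot2^{-L}(0.92)^t,\qquad \mathbf E\tilde Z_t^2\le8\,(0.85)^t. \tag{9}$$

It remains to choose the term of (4). At the start of the key, read triples of bits until $000$ appears or $L+1$ triples have been read. Let $T$ be the number of nonzero triples. For $t\le L$,

$$\mathbf{Pr}(T=t)=\pi_t=\tfrac18\big(\tfrac78\big)^t .$$

If $T>L$, put $V=0$. Otherwise draw the key for $\tilde Z_T$ and put $V=\tilde Z_T/(n\pi_T)$. By (4) and (9),

$$\Big|\mathbf E[nV]-\frac nu\Big|\le4\cdot2^{-L}\sum_{t\ge0}(0.92)^t+\sum_{t>L}2^{-t}=51\cdot2^{-L},$$

$$\mathbf E[(nV)^2]=\sum_{t\le L}\frac{\mathbf E\tilde Z_t^2}{\pi_t}\le64\sum_{t\ge0}\Big(\frac{34}{35}\Big)^t=2240 .$$

The two estimates of the lemma follow because $u\le n$.

The triples, the key of Lemma 3 and $\theta,\theta'$ together take $O(\min\{(T+1)\ell,L\})$ bits. Preprocessing finds $\gamma$, the $p_j$ and the $\omega_j$. Sketching then evaluates at most $T$ signs per shingle. The remaining work is arithmetic on numbers of $O(T+1)$ words, with $V$ returned as a fraction. $\Box$

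### 4.4 The size of the sketch

One-bit minwise hashing [15] attains variance $1/s$ with $s$ bits, using $s$ independent uniform permutations. If the factor $r(1-r)$ is not needed, our scheme compresses almost as far.

**Theorem 2** *For the same $N$, $s$ and $\delta$ as in Theorem 1, and with the same bounds on key length and time, sketches of $O(s+\log N)$ bits give real-valued estimates with*

$$|\mathbf E\hat r-r|\le\delta,\qquad \mathbf E(\hat r-r)^2\le\frac1s,\qquad \mathbf E\hat c=c,\qquad \mathbf{Var}\,\hat c\le\frac{|B|}{s|A|}.$$

**Proof:** We replace Lemma 1 by a rounded CountSketch [7]. Use $k$ pairwise independent buckets and, independently, 4-wise independent signs. Let $x_j$ and $y_j$ be the sums of the signs of $A$ and of $B$ in bucket $j$. Expanding, we find that $\langle x,y\rangle$ has mean $i$ and variance at most $(|A||B|+i^2)/k\le2|A||B|/k$. The case $B=A$ shows that $\mathbf E\|x\|^4\le3|A|^2$.

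Let $\rho\ge1$ be the least power of two with $k\rho^2\ge\|x\|^2$. Then $\rho\le N$. With a new pairwise independent function $\theta$, put

$$\tilde x_j=\rho\,\Big\lfloor\frac{x_j+(\theta(j)\bmod\rho)}\rho\Big\rfloor .$$

Given $x$, this has mean $x_j$. Its variance is 0 if $\rho=1$, and at most $\rho^2/4\le\|x\|^2/k$ otherwise. Also

$$\sum_j|\tilde x_j|/\rho\le k+\sqrt k\,\|x\|/\rho\le2k .$$

So $\rho$ and the integers $\tilde x_j/\rho$, the latter written in signed unary, take $O(k+\ell)$ bits.

Each document stores two such roundings, made with independent functions $\theta,\theta'$. Let $I=\langle\tilde x,\tilde y'\rangle$. Given $x$ and $y$, the terms of this sum are pairwise independent, so $I$ has mean $\langle x,y\rangle$ and variance at most $3\|x\|^2\|y\|^2/k$. By Cauchy–Schwarz, $\mathbf E\|x\|^2\|y\|^2\le3|A||B|$. Hence

$$\mathbf EI=i,\qquad \mathbf{Var}\,I\le11|A||B|/k .$$

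Now repeat the proof of Theorem 1 with $\tau\le11/k$, using (2) and (3). $\Box$

### 4.5 The size of the key

The following bounds apply to all schemes, explicit or not. They use our convention that every nonempty subset of $\Omega$ is a document.

**Theorem 3** *Consider a scheme with sketches of $b\ge1$ bits, and let $N'=\lfloor N/2\rfloor$. Each hypothesis below is required for all pairs of documents.*

*(a) If $\mathbf E(\hat r-r)^2\le1/100$, the expected key length is at least $\frac14\log\big(N'/(6b)\big)$.*

*(b) If $|\mathbf E\hat r-r|\le\delta$, where $0<\delta\le1/2$, and all keys have at most $H$ bits, then*
$$H+b\ge\min\big\{N',\lfloor\tfrac13\log(1/\delta)\rfloor\big\}.$$

*(c) If $\hat r$ is unbiased with variance at most 1, then for every integer $1\le t\le N'/2$ the key is longer than $t\log(N'/t)-b-1$ with probability at least $2^{-b-6t-5}$.*

**Proof:** Fix $m\le N'$ disjoint pairs of shingles. A vector $x\in\{0,1\}^m$ selects one shingle from each pair, giving a document $D_x$. If $x$ and $y$ are at Hamming distance $h$, then $r(D_x,D_y)=(m-h)/(m+h)$.

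(a) Take $m=N'$. By the Gilbert–Varshamov bound there are more than $2^{m/6}$ vectors with pairwise distances at least $m/4$. Their documents have pairwise resemblance at most $3/5$.

Let $H$ be the expected key length. The keys of length at most $4H$ have total probability at least $3/4$, and there are at most $2^{4H}$ of them. If $b2^{4H}\le m/6$, then two of our documents, $A$ and $B$, have equal sketches under all these keys. Thus $\hat r(A,A)=\hat r(A,B)$ with probability at least $3/4$. Each of these estimates has error less than $1/5$ with probability at least $3/4$. So all three events hold for some key, which is impossible because the true values differ by at least $2/5$.

For the other two parts, let $G$ be the matrix with entries $2^{-m}(1+r(D_x,D_y))$. Define the random matrix $\hat G$ in the same way from $\hat r$. For each key, $\hat G$ has at most $2^b$ distinct rows, and so has rank at most $2^b$.

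We have $1+r=2m\int_0^1z^{m+h-1}dz$. Therefore each of the $\binom mt$ characters of $\{0,1\}^m$ of weight $t$ is an eigenvector of $G$, with eigenvalue

$$\lambda_t=2m\int_0^1z^{m-1}\Big(\frac{1+z}2\Big)^{m-t}\Big(\frac{1-z}2\Big)^tdz\ \ge\ \frac{2m}{2^t}\int_0^1z^{2m-t-1}(1-z)^t\,dz=\frac{2^{-t}}{\binom{2m-1}t}. \tag{10}$$

(b) Let $m$ be the stated minimum, which we may assume is positive. By (10), every eigenvalue of the symmetric matrix $G$ exceeds $8^{-m}\ge\delta$. On the other hand $\|\mathbf E\hat G-G\|\le\delta$. So $\mathbf E\hat G$ has rank $2^m$. It is a combination of at most $2^H$ matrices of rank at most $2^b$, whence $H+b\ge m$.

(c) Take $m=N'$. Call a key long if it exceeds the stated length, and let $P$ be the probability of a long key. The other keys contribute to $G=\mathbf E\hat G$ a matrix of rank at most $\frac12(m/t)^t\le\frac12\binom mt$.

The contribution $G'$ of the long keys therefore acts as multiplication by $\lambda_t$ on a subspace of dimension at least $\frac12\binom mt$. For $t\le m/2$ we have $\binom mt\ge4^{-t}\binom{2m-1}t$. By (10), the trace norm of $G'$ is at least $\frac12 8^{-t}$.

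The trace norm of $\hat G$ is at most $2^{b/2}$ times its Frobenius norm, and $\mathbf E\|\hat G\|_F^2\le5$. By Cauchy–Schwarz, the trace norm of $G'$ is at most $2^{b/2}\sqrt{5P}$. Thus $P\ge2^{-b}64^{-t}/20$. $\Box$

Suppose that $100\le s\le N^{0.99}$. By (a), the expected key length in Theorems 1 and 2 is optimal up to a constant factor, and so is the maximum length when $\delta\ge N^{-O(1)}$.

If in addition the sketch has $O(\log N)$ bits, then (a) and (b) show that the maximum length $O(\log(N/\delta))$ is optimal for every $\delta\ge2^{-N}$. This covers constant $s$ in Theorem 1 and $s=O(\log N)$ in Theorem 2. For larger sketches we have not matched the upper bound for every $\delta$.

Part (c) shows that for $\delta=0$ the tail bound on the key length is also optimal up to constants, in the range $b\le t\le\sqrt N$.

Finally, exactness with a short key does require a change of estimate. The next theorem extends the argument given for $s=1$ in [6].

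**Theorem 4** *Let $1\le s\le N/2$, and let $\pi$ have any distribution on the permutations of $\Omega$. Let $\mathrm{MIN}_s$ select the $s$ smallest elements of a set, or all of them if there are fewer, and put $M(D)=\mathrm{MIN}_s(\pi(D))$. Suppose that Broder's estimate*

$$\frac{|\mathrm{MIN}_s(M(A)\cup M(B))\cap M(A)\cap M(B)|}{|\mathrm{MIN}_s(M(A)\cup M(B))|}$$

*is unbiased for all documents $A$ and $B$. Then no permutation has probability more than $2^{1-N}$. Hence, if $\pi$ is determined by a key, every key has at least $N-1$ bits.*

**Proof:** Fix $x$, and let $P_x$ be the set of elements that precede it under $\pi$. For $Y\subseteq\Omega\setminus\{x\}$ take $A=\{x\}$ and $B=Y\cup\{x\}$. The estimate is $1/\min(s,|B|)$ if $|P_x\cap Y|<s$, and 0 otherwise. So the quantity

$$\mathbf{Pr}(|P_x\cap Y|\ge s)=\sum_{S\subseteq Y,\ |S|\ge s}(-1)^{|S|-s}\binom{|S|-1}{s-1}\mathbf{Pr}(S\subseteq P_x)$$

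has the same value as for a uniform permutation. When $|Y|\ge s$, the coefficient of the term $S=Y$ is nonzero. By induction on $|S|$, the probability $\mathbf{Pr}(S\subseteq P_x)$ has its uniform value whenever $|S|\ge s$. By inclusion–exclusion over supersets, so does $\mathbf{Pr}(P_x=S)$.

Given any permutation, let $S$ consist of its first $\lfloor N/2\rfloor$ elements and let $x$ be the next one. The probability of this permutation is at most

$$\mathbf{Pr}(P_x=S)=\frac1{N\binom{N-1}{\lfloor N/2\rfloor}}\le2^{1-N}.\qquad\Box$$

## 5 Acknowledgments

Besides the sources named in the introduction, we have borrowed several smaller devices. Pairwise independent repetitions of a min-wise sample appear in Bachrach and Porat [3]. The rounding in Section 4.4 is a standard unbiased quantization, as in [1]. The counting and rank arguments in Theorem 3 are standard methods of communication complexity.
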